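# Learning Tree Pólya Splitting distributions when the tree is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Tree Pólya Splitting distribution divides a random total among $J$ species along a partition tree. This tree is usually supplied by the analyst or found by a greedy search. We show that, for multinomial and Dirichlet-multinomial splits, the model can be learned in polynomial time without knowing the tree. From $n$ observations, our estimator returns a Tree Pólya model with total variation error $\sqrt{J/n}$, up to logarithms and a factor equal to the second moment of the total. Nothing is assumed about the shape of the tree or its parameters, and the bound is robust to misspecification. For bounded totals the rate is minimax optimal up to logarithms. The key step is a stability theorem: two models on arbitrary, different trees are close as soon as they give close laws to a pair of individuals. We also prove that, under the planted clique hypothesis, efficient estimators must pay a polynomial factor in the total, although inefficient ones need not.

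## Introduction

Abundance data in ecology and microbiome studies are vectors of counts, often overdispersed and with correlations of both signs. Valiquette et al. (2024) introduced Tree Pólya Splitting distributions for such data. Their class contains the Dirichlet-tree multinomial (Dennis, 1991; Wang and Zhao, 2017) and has at most $2(J-1)$ splitting parameters. Once the tree is given, these can be estimated one node at a time.

The difficulty is the tree. Applications commonly use a phylogeny, as in Moudjieu et al. (2026). In the Trichoptera analysis of Valiquette et al., however, a tree built from the data fitted much better than the taxonomic one. Their search is greedy, as are those of Minka (1999) and, for continuous compositions, Turner et al. (2026). To our knowledge, no efficient procedure has been proved consistent for this problem.

Guarantees do exist for other tree models. The algorithm of Chow and Liu (1968) learns tree graphical models from a nearly optimal number of samples (Bhattacharyya et al., 2021; Daskalakis and Pan, 2021). Kandiros et al. (2023) control the distance between latent-tree Ising models by their pairwise marginals. These results use a Markov structure on a fixed alphabet, whereas the nodes here carry subtotals. Hierarchical clustering theory (Cohen-Addad et al., 2017) assumes that similarity increases down the tree, which fails for Tree Pólya models.

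We obtain three results.

1. The law of two individuals from the same site determines the model, and does so stably (Theorem 3). The dependence on $J$ is only logarithmic, even when the two trees being compared are unrelated.
2. A polynomial-time estimator has error of order $\mathrm E|\mathbf Y|^2\,(\mathrm{opt}+\sqrt{J/n})$, up to logarithms, where $\mathrm{opt}$ is the error of the best model over all trees (Theorem 4). For bounded totals, a nearly linear number of sites therefore suffices.
3. Under the planted clique hypothesis, no efficient estimator can replace the factor $\mathrm E|\mathbf Y|^2$ by a logarithmic one (Theorem 10).

Section 1 studies the law of a pair of individuals. Section 2 constructs the estimator, and Section 3 examines its optimality. Proofs are collected in the Appendix.

## 1. Pair laws of Tree Pólya Splitting distributions

### 1.1. Definitions and notations

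Let $\Omega=\{1,\dots,J\}$ with $J\ge2$. For a vector $\mathbf y$ and $A\subseteq\Omega$, write $y_A=\sum_{j\in A}y_j$ and $|\mathbf y|=y_\Omega$. The norm $\|\cdot\|_1$ is entrywise, $\mathrm{TV}$ is total variation distance, and $\lesssim$ hides absolute constants only.

A *partition tree* $\mathfrak T$ has root $\Omega$ and the singletons as leaves. The children of each internal node partition it non-trivially. The smallest node containing $i$ and $j$ is $i\wedge j$. A symmetric matrix $M$ is a *tree matrix* on $\mathfrak T$ if, for $i\ne j$, the entry $M_{ij}$ depends only on $S=i\wedge j$. This value $M_S$ is the *label* of $S$. Labels need not be monotone.

A *Tree Pólya model* $Q$ consists of a partition tree and, at each internal node $S$, a type $c_S\in\{0,1\}$ and positive parameters $\boldsymbol\theta_S=(\theta_C)$ indexed by the children of $S$. Individuals $X_1,X_2,\dots$ descend in turn from the root to a leaf. If the earlier ones have counts $\mathbf y$, the next moves from $S$ to its child $C$ with probability
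$$\frac{\theta_C+c_Sy_C}{|\boldsymbol\theta_S|+c_Sy_S}.\tag{1}$$
The split is multinomial for $c_S=0$ and Dirichlet-multinomial for $c_S=1$. The $X_t$ are i.i.d. conditionally on a random probability vector $\mathbf W$.

Let $Q_m$ be the law of the counts of the first $m$ individuals. Drawing $m$ from a law $\mathcal L$ gives the Tree Pólya Splitting distribution $Q\wedge\mathcal L$. We do not consider hypergeometric splits, which require bounded totals.

The *mean* and the *pair law* of $Q$ are
$$p_i=\mathbb P(X_1=i),\qquad \Pi_{ij}=\mathbb P(X_1=i,X_2=j)=p_ip_j\rho_{ij}.$$
Up to normalization, these are the first two factorial moments of $Q\wedge\mathcal L$. The matrix $\Pi=\mathrm E[\mathbf W\mathbf W^\top]$ is positive semidefinite.

### 1.2. Identifiability

For a node $S$, the probability $\delta_S=\mathbb P(X_2\in S\mid X_1=i)$ is the same for all $i\in S$. For internal $S$, put
$$\kappa_S=\frac{c_S}{|\boldsymbol\theta_S|+c_S},\qquad \rho_S=\frac{(1-\kappa_S)\delta_S}{p_S},\qquad\lambda_S=\kappa_S\delta_S.$$
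Call the tree *reduced* if no internal node has the same label $\rho_S$ as its parent.

**Proposition 1.** *(a) The matrix $\rho$ is a tree matrix with labels $\rho_S$. For each child $C$ of $S$,*
$$\delta_\Omega=1,\qquad\lambda_S=\delta_S-p_S\rho_S,\qquad\delta_C=p_C\rho_S+\lambda_S,\tag{2}$$
*and (1) equals $(\rho_Sp_C+\lambda_Sy_C)/(\rho_Sp_S+\lambda_Sy_S)$. Conversely, a positive mean and positive labels define a model whenever (2) gives $\lambda_S\ge0$ throughout.*

*(b) Every model can be written on a binary tree and on a unique reduced tree. The pair law determines this reduced tree and every $Q_m$.*

Part (a) reformulates the covariance formula of Valiquette et al. (2024). The binary refinement is due to Minka (1999) for Dirichlet trees, and the uniqueness argument is that for symbolic ultrametrics (Böcker and Dress, 1998).

**Running example.** By (2), an internal child $C$ of $S$ satisfies
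$$\frac{\rho_C}{\rho_S}=\frac{1+c_S/\theta_C}{1+c_C/|\boldsymbol\theta_C|}.$$
The ten-species numerical example in Section 2.2.3 of Valiquette et al. (2024) has the following labels.

| $S$ | $\Omega$ | $\{1,2\}$ | $\{4,\dots,10\}$ | $\{4,5\}$ | $\{6,7\}$ | $\{8,9,10\}$ | $\{9,10\}$ |
|---|---|---|---|---|---|---|---|
| $\rho_S$ | $1$ | $3/4$ | $10/11$ | $40/33$ | $405/539$ | $10/11$ | $14/11$ |

The labels go both up and down along the tree. The node $\{8,9,10\}$ has the label of its parent, so no amount of data can detect it.

### 1.3. Stability

Estimation requires a quantitative form of Proposition 1. Changing the mean on a fixed tree is simple.

**Lemma 2.** *Let $Q$ be a model on a binary tree with mean $\mathbf p$. Let $Q^\circ$ have the same tree, the same $\kappa_S$, and a positive mean $\mathbf p^\circ$. Then*
$$\mathrm{TV}(Q_m,Q^\circ_m)\le m\,\log(1/p^\circ_{\min})\,\|\mathbf p-\mathbf p^\circ\|_1.$$

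Changing the tree is harder, because models with close pair laws may have no node in common besides the root and the leaves.

**Theorem 3.** *Let $Q$ and $Q'$ be Tree Pólya models on arbitrary partition trees, and let $\varepsilon=\|\Pi-\Pi'\|_1>0$. For every $m\geq1$,*
$$\mathrm{TV}(Q_m,Q'_m)\lesssim m^2\,\varepsilon\,\log^3(eJ/\varepsilon).$$

The factor $m^2\varepsilon$ is sharp. Compare the uniform multinomial with a symmetric Dirichlet-multinomial having $\kappa_\Omega=\kappa$. Then $\varepsilon\le2\kappa$. If $m\ge2$ and $m^2\le\min(J,1/\kappa)$, the two probabilities of observing $m$ distinct species differ by order $m^2\kappa$.

## 2. Estimation with an unknown partition tree

### 2.1. Main result

Observe $n\ge J$ independent vectors with an arbitrary law $P$ on $\mathbb N^J$. We assume $|\mathbf Y|\ge2$, which amounts to discarding sites with fewer than two individuals. Let $\mathcal L$ be the law of $|\mathbf Y|$, and put
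$$\nu=\mathrm E|\mathbf Y|^2,\qquad \mathrm{opt}=\inf_Q\mathrm{TV}(P,Q\wedge\mathcal L).$$
The infimum is over all trees, types and parameters. Estimating $\mathcal L$ is a separate univariate problem, and our estimator does not use it.

**Theorem 4.** *A randomized polynomial-time algorithm returns a Tree Pólya model $\widehat Q$ such that*
$$\mathrm E\,\mathrm{TV}(P,\widehat Q\wedge\mathcal L)\lesssim\nu\,(\log n)^{12}\Big(\mathrm{opt}+\sqrt{J/n}\Big).$$
*If $P=Q\wedge\mathcal L$, then, whatever $\mathcal L$ is and for every $m$,*
$$\mathrm E\|\Pi^{\widehat Q}-\Pi^Q\|_1\lesssim(\log n)^{9}\sqrt{J/n},\qquad \mathrm E\,\mathrm{TV}(\widehat Q_m,Q_m)\lesssim m^2(\log n)^{12}\sqrt{J/n}.$$

The algorithm starts by drawing two individuals without replacement from each site. Let $\widehat\Pi_0$ be the symmetrized empirical law of these pairs, and set $\widehat\Pi=(n\widehat\Pi_0+I)/(n+J)$. In the rest of this section, $\mathbf p$ denotes the vector of row sums of $\widehat\Pi$.

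When $n\ll J^2$, most pairs of species are never drawn, and $\widehat\Pi$ can be far from the truth in $\|\cdot\|_1$. It is nevertheless accurate in the weaker norm
$$\|E\|_{\infty\to1}=\max_{f_i,g_j\in\{-1,1\}}\sum_{i,j}f_iE_{ij}g_j.$$
The three steps below convert this weak accuracy into an accurate model.

### 2.2. Denoising the pair law

Let $\gamma_2(M)$ be the least value of $\max_i\|\xi_i\|\max_j\|\xi'_j\|$ over factorizations $M_{ij}=\langle\xi_i,\xi'_j\rangle$. It is a norm, and its dual $\gamma_2^*$ is semidefinite representable. Grothendieck's inequality (see Alon and Naor, 2006) gives
$$\|E\|_{\infty\to1}\le\gamma_2^*(E)\le2\|E\|_{\infty\to1}.$$
Guédon and Vershynin (2016) used this inequality for sparse community detection.

If the tree were known, we would average each row of $\widehat\Pi$ over suitable nodes. We instead search for an averaging operator by convex programming, in the spirit of the adaptive filters of Juditsky and Nemirovski (2009).

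Let $h=\lceil\log_2J\rceil+1$. The unknowns are vectors $x_w$ and $z_{uv}$, and a matrix $N=(N_{uvw})$ with rows $(u,v)$ and columns $w$. All indices lie in $\Omega$. Write
$$a_{uvw}=\langle z_{uv},x_w\rangle,\qquad t_{uv}=\sum_wp_wa_{uvw}.$$
Minimize $\gamma_2^*(N)$ subject to:

- (i) $a_{uvw}=a_{uwv}\ge0$, and $t_{uv}+t_{vu}=1$ for $u\ne v$;
- (ii) $\|x_w\|^2\le h$, $\ \langle z_{uv},z_{uv'}\rangle\ge0$, and $\|\sum_vp_vz_{uv}\|^2\le2h^3$;
- (iii) $p_va_{uvw}\widehat\Pi_{uw}-N_{uvw}$ is symmetric in $(v,w)$.

This is a semidefinite program in $N$ and the Gram matrix of the vectors. We treat it as solved exactly. All quantities involved are polynomially bounded in $n$, so inverse polynomial accuracy gives the same final bounds. For $u\neq v$, output
$$\widetilde\Pi_{uv}=\sum_w\big(p_va_{uvw}\widehat\Pi_{uw}+p_ua_{vuw}\widehat\Pi_{vw}\big).$$

**Proposition 5.** *If $\Pi_{ij}=p_ip_j\rho_{ij}$ for any tree matrix $\rho$, then*
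$$\sum_{u\ne v}|\widetilde\Pi_{uv}-\Pi_{uv}|\lesssim(\log J)^5\,\|\widehat\Pi-\Pi\|_{\infty\to1}.$$

### 2.3. Building the tree

We next fit a tree matrix to $R_{uv}=\widetilde\Pi_{uv}/(p_up_v)$. Any polylogarithmic approximation suffices. We use a simple one that combines pivoting (Ailon and Charikar, 2011) with recursive sparse cuts (Dasgupta, 2016).

It relies on the following result of Leighton and Rao (1999). In a directed graph on $r$ vertices with nonnegative capacities, one can find in polynomial time a cut $(U,\bar U)$ whose ratio $\mathrm{cap}(U\to\bar U)/(|U||\bar U|)$ is within a factor $O(\log r)$ of the minimum.

The procedure takes a set $V$ with weights $\mathbf w$, initially $\Omega$ and $\mathbf p$. If $|V|\le2$, it fits $R$ exactly. Otherwise it proceeds as follows.

1. For each $v\in V$, apply the Leighton–Rao algorithm on $V\setminus\{v\}$, giving the arc $a\to u$ capacity $w_aw_u|R_{au}-R_{vu}|$. Keep the $v$ and the cut $(U,\bar U)$ with the smallest ratio.
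2. Put $S=U\cup\{v\}$ and draw $b\in S$ with probability $w_b/w_S$.
3. Recurse on $S$, and on $\bar U\cup\{b\}$ with $b$ given weight $w_S$. Substitute the first tree for the leaf $b$ of the second.

**Proposition 6.** *This yields in polynomial time a tree matrix $M$ on a binary tree such that, for every tree matrix $\rho$,*
$$\mathrm E\sum_{u\ne v}p_up_v|R_{uv}-M_{uv}|\lesssim(\log J)^2\sum_{u\ne v}p_up_v|R_{uv}-\rho_{uv}|.$$

### 2.4. Splitting parameters

The labels of $M$ may violate the conditions of Proposition 1(a). First raise to $1/n$ any label below that value. Then descend from the root, setting
$$\widehat\rho_S=\min\big(M_S,\ \widehat\delta_S/p_S\big)$$
and updating $\widehat\lambda$ and $\widehat\delta$ by (2). This defines $\widehat Q$. The split at $S$ is multinomial if $\widehat\lambda_S=0$. Otherwise it is Dirichlet-multinomial with $\theta_C=p_C\widehat\rho_S/\widehat\lambda_S$.

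**Proposition 7.** *Let $M$ have positive labels. For every Tree Pólya model with mean $\mathbf p$ and pair law $\Pi_{ij}=p_ip_j\rho_{ij}$,*
$$\|\Pi^{\widehat Q}-\Pi\|_1\lesssim\log(1/p_{\min})\sum_{u\ne v}p_up_v|M_{uv}-\rho_{uv}|.$$

The same algorithm recovers the tree itself.

**Corollary 8.** *Fix $P=Q\wedge\mathcal L$. Delete from the tree of $\widehat Q$ every internal node whose label is within $n^{-1/4}$ of its parent's label. With probability tending to one, the result is the reduced tree of $Q$.*

In the running example, this recovers every node except the undetectable $\{8,9,10\}$.

## 3. Optimality and the role of the total

**Proposition 9.** *(a) If the total is fixed at $m$, every estimator has worst-case risk $\gtrsim\sqrt{J/(mn)}$ in total variation, even when the tree is known.*

*(b) Given $\mathcal L$ and unlimited computation, there is an estimator with*
$$\mathrm E\,\mathrm{TV}(P,\widehat Q\wedge\mathcal L)\lesssim\mathrm{opt}+\sqrt{J\log(n\nu)/n}.$$

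By (a), Theorem 4 is optimal up to logarithms for bounded totals. By (b), its polynomial dependence on $\nu$ is not statistically necessary. It is, however, necessary for efficient estimators, under a standard hypothesis (see Berthet and Rigollet, 2013).

**Planted clique hypothesis.** Let $r\to\infty$ along any sequence, with $k\le r^{1/3}$. No randomized polynomial-time test distinguishes, with both error probabilities tending to zero, the random graph $G(r,1/2)$ from the same graph with a clique added on $k$ random vertices.

**Theorem 10.** *Under this hypothesis, no algorithm running in time polynomial in $n$, $J$ and the number of observed individuals returns a Tree Pólya model $\widehat Q$ satisfying*
$$\mathrm E\,\mathrm{TV}(P,\widehat Q\wedge\mathcal L)=O\Big(\nu^{1/61}(\log n)^{O(1)}\sqrt{J/n}\Big)$$
*uniformly over $n\ge J$ and $P=Q\wedge\mathcal L$ with $|\mathbf Y|\ge2$. This holds even if $\mathcal L$ is known.*

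## Discussion and perspectives

A Tree Pólya model can be fitted with guarantees without a phylogeny or an exhaustive search. Since Theorem 4 applies to any $P$, it also tolerates a small fraction of sites drawn from an arbitrary law.

The result is theoretical. The semidefinite program is large, the logarithmic exponents have not been optimized, and we have not run the estimator on data. The bound on the whole distribution is weak for large totals, although the bounds on the pair law and on each $Q_m$ are unaffected. Theorems 4 and 10 place the best exponent of $\nu$ for efficient estimators between $1/61$ and $1$, and its value remains open. Hypergeometric splits, covariates and the zero-inflated splits of Moudjieu et al. (2026) are natural next cases.

## Appendix - Proofs

We use several times the following consequence of $1-x\le\log(1/x)$. If $C$ denotes the child of $S$ containing $j$, then
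$$\sum_{S\ni j}\Big(1-\frac{p_C}{p_S}\Big)\le\log(1/p_j).\tag{3}$$

### Proof of Proposition 1

Since $\theta_C/|\boldsymbol\theta_S|=p_C/p_S$, the probability (1) equals
$$\frac{(1-\kappa_S)p_C/p_S+\kappa_Sy_C}{1-\kappa_S+\kappa_Sy_S}.\tag{4}$$
Multiplying numerator and denominator by $\delta_S$ gives the stated form.

Given $X_1=i\in C$, the second individual reaches $C$ with probability $p_C\rho_S+\lambda_S$. It reaches a leaf $j\in S\setminus C$ with probability $p_j\rho_S$. This proves (2) and $\rho_{ij}=\rho_{i\wedge j}$. For the converse, take $\kappa_S=\lambda_S/\delta_S\in[0,1)$.

If an internal child $C$ has $\rho_C=\rho_S$, then $\lambda_C=\lambda_S$ by (2), and the transition probabilities at $S$ and $C$ telescope. Such nodes can therefore be deleted or inserted freely. This gives the reduced and binary representations.

Suppose two reduced trees carry $\rho$. Some pair is separated by both root partitions, so the roots have the same label $\rho_\Omega$. In either tree, the children of the root are the connected components of the graph $\{ij:\rho_{ij}\ne\rho_\Omega\}$. Indeed, no edge joins two children, and each internal child is spanned by a complete multipartite subgraph. By induction the trees coincide. Finally, $\Pi$ determines $\mathbf p$ and $\rho$, hence every transition probability. ∎

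### Proof of Lemma 2

Couple the two processes one move at a time. Let $S$ have children $B$ and $C$. By (4), while all earlier moves agree, a move from $S$ disagrees with probability at most $|p_C/p_S-p^\circ_C/p^\circ_S|$. Each individual visits $S$ with probability $p_S$, and
$$p_S\Big|\frac{p_C}{p_S}-\frac{p_C^\circ}{p_S^\circ}\Big|=\Big|(p_C-p_C^\circ)\frac{p_B^\circ}{p_S^\circ}-(p_B-p_B^\circ)\frac{p_C^\circ}{p_S^\circ}\Big|.$$
Sum over $S$ and over the $m$ individuals, and apply (3) to $\mathbf p^\circ$. ∎

### Proof of Theorem 3

Put $\Lambda=\log(eJ/\varepsilon)\ge1$. We may assume $m^2\varepsilon\le1$, so that $\log m\le\Lambda$.

**Step 1: reductions.** Write both models on binary trees and replace both means by $(1-\varepsilon)\mathbf p+(\varepsilon/J)\mathbf 1$. By Lemma 2, this costs $O(m\Lambda\varepsilon)$ in total variation. By the same lemma with $m=2$, the new pair laws are at distance $\varepsilon_1\lesssim\Lambda\varepsilon$. Call the common mean $\mathbf p$ again. It suffices to prove $\mathrm{TV}\lesssim m^2\Lambda^2\varepsilon_1$.

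In both models, split each leaf $j$ multinomially into $\lceil p_j/p_{\min}\rceil$ equal parts. This changes neither $\varepsilon_1$ nor the total variation distance. We may thus assume that both trees are binary, that $p_i\le2p_j$ for all $i,j$, and that $\log(1/p_{\min})\le\Lambda$.

Primes refer to $Q'$. Put
$$D_{ij}=|\rho_{ij}-\rho'_{ij}|,\qquad e_i=\sum_jp_jD_{ij},\qquad K(i,A)=\sum_{j\in A}p_j\rho_{ij}.$$
Then $\sum_ip_ie_i=\varepsilon_1$.

Order the leaves of each tree so that its nodes are intervals. Let $[i,j]$ and $[i,j]'$ be the intervals with endpoints $i,j$ in the two orders, and put $w_{ij}=1/p_{[i,j]}+1/p_{[i,j]'}$. Telescoping on each side of $i$ as in (3) gives
$$\sum_{j\ne i}p_jw_{ij}\le4\Lambda,\qquad\sum_{j\ne i}\frac{Y_j}{Y_{[i,j]}}\le2\log|\mathbf Y|.\tag{5}$$
The second bound holds in either order, for any count vector with $Y_i\ge1$.

**Step 2: an identity linking the two trees.** Fix a leaf $k$. List the other leaves by climbing from $k$ in $\mathfrak T$. On passing from a node $C$ to its parent $S$, add the leaves of $S\setminus C$ one at a time, starting next to $C$.

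Let $A_l$ consist of $k$ and the leaves listed up to and including $l$, and let $A_l^-=A_l\setminus\{l\}$. Then $A_l\supseteq[k,l]$. Writing $\lambda_{kl}=\lambda_{k\wedge l}$, we obtain from (2)
$$K(k,A_l)=\rho_{kl}p_{A_l}+\lambda_{kl}.\tag{6}$$
By Proposition 1, after counts $\mathbf y$ the next individual is $k$ with probability
$$r_k=\prod_{l\ne k}\frac{Z_l(A_l^-)}{Z_l(A_l)},\qquad Z_l(A)=\rho_{kl}p_A+\lambda_{kl}y_A.$$

For $l,l'\ne k$, put $U=A_l^-\cup A'^{-}_{l'}$ and $V=U\cup\{l,l'\}$. For a set function $G$, define
$$\square G=G(U)-G(U\cup\{l\})-G(U\cup\{l'\})+G(V).$$
The sum of $\square\log Z_l$ over $l'$ telescopes to $\log Z_l(A_l^-)-\log Z_l(A_l)$. The same holds with the trees exchanged. Hence
$$\log\frac{r_k}{r'_k}=\sum_{l,l'}\square G_{ll'},\qquad G_{ll'}=\log\frac{Z_l}{Z'_{l'}}.\tag{7}$$
A term vanishes unless $l,l'\notin U$, in which case we call $(k,l,l')$ *active*. This means that either $l=l'$, or $l$ precedes $l'$ in the first list and follows it in the second. Note that
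$$V\supseteq[k,l]\cup[k,l']',\qquad\text{so}\qquad 1/p_V\le\min(w_{kl},w_{kl'}).\tag{8}$$

**Step 3: active triples have close parameters.** Let $M,M'$ be tree matrices on $\mathfrak T,\mathfrak T'$. Suppose $j$ follows $l$ in the first list and precedes it in the second. Then $M_{kj}\in\{M_{kl},M_{lj}\}$ and $M'_{kl}\in\{M'_{kj},M'_{lj}\}$. In each case,
$$|M_{kj}-M_{kl}|\le|M_{kl}-M'_{kl}|+|M_{kj}-M'_{kj}|+|M_{lj}-M'_{lj}|.\tag{9}$$

Fix an active triple, and put $\delta=\rho_{kl}p_V+\lambda_{kl}$ and $\delta'=\rho'_{kl'}p_V+\lambda'_{kl'}$. By (6),
$$K(k,V)-\delta=\sum_{j\in V\setminus A_l}p_j(\rho_{kj}-\rho_{kl}).$$
Inequality (9) applies to every $j$ in this sum. Together with the symmetric argument, it gives
$$|K(k,V)-\delta|\le e_k+e_l+p_VD_{kl},\qquad|K'(k,V)-\delta'|\le e_k+e_{l'}+p_VD_{kl'}.\tag{10}$$
Also $|K(k,V)-K'(k,V)|\le e_k$. Set
$$\omega=e_k+e_l+e_{l'}+p_V(D_{kl}+D_{kl'}+D_{ll'}),$$
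omitting $D_{ll'}$ when $l=l'$. By (10), and by (9) with $j=l'$ when $l\neq l'$, each of
$$|K(k,V)-\delta|,\quad|\delta-\delta'|,\quad p_V|\rho_{kl}-\rho_{kl'}|,\quad p_V|\rho_{kl}-\rho'_{kl'}|$$
is $\lesssim\omega$.

Define $a=\rho_{kl}p_V/\delta$ and $a'=\rho'_{kl'}p_V/\delta'$, both in $(0,1]$. Let $d=\min(1,|\log(a/a')|)$. Then $|a-a'|\le d$ and $ad\le2|a-a'|$. Moreover,
$$\delta|a-a'|\le|a\delta-a'\delta'|+|\delta-\delta'|\lesssim\omega.$$
Consequently
$$|a-a'|\big(K(k,V)+p_V\rho_{kl}+p_V\rho_{kl'}\big)\lesssim\omega,\qquad d\,p_V\rho_{kl}\lesssim\omega.\tag{11}$$

We also need a relative bound. Put $\zeta_{ij}=\big(D_{ij}+(e_i+e_j)w_{ij}\big)/\rho_{ij}$. For $l\ne l'$, we claim
$$d\lesssim\zeta:=\zeta_{kl}+\zeta_{kl'}+\zeta_{ll'}.\tag{12}$$
We may assume that $\zeta$ is below a small constant. Then $|\log(\rho_{ij}/\rho'_{ij})|\lesssim\zeta$ on the three pairs. Applying (9) to $\log\rho$ and $\log\rho'$ shows that $\rho_{kl'}$ and $\rho'_{kl'}$ both equal $\rho_{kl}(1+O(\zeta))$. By (8) and (10),
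$$|\delta-\delta'|\lesssim p_V\rho_{kl}\zeta_{kl}+p_V\rho_{kl'}\zeta_{kl'}\lesssim\delta\zeta.$$
This proves (12).

**Step 4: bounding one term.** Up to an additive constant, $G_{ll'}(A)=F(p_A/p_V,y_A)$, where
$$F(x,y)=\log\frac{ax+(1-a)y}{a'x+(1-a')y}.$$
Since $k\in U$ and the masses are comparable, only $x\in[1/5,1]$ occurs.

For real $y\ge1$, we have $F=\int_{a'}^aH\,ds$, where $H=(x-y)/u$ and $u=sx+(1-s)y$. Here $u\ge1/5$ and $u\ge(1-s)y$. The derivatives are
$$H_x=\frac y{u^2},\quad H_y=-\frac x{u^2},\quad H_{xx}=-\frac{2sy}{u^3},\quad H_{xy}=\frac1{u^2}-\frac{2(1-s)y}{u^3},\quad H_{yy}=\frac{2x(1-s)}{u^3}.$$
For $y\in\mathbb N$, write $F=F_0+\log(a/a')\mathbf 1\{y=0\}$, so that $F_0(x,0)=0$. Let $\nabla$ be the forward difference in $y$. These derivatives, together with $|H(x,1)|\le5$, give
$$|\partial_xF_0|+|\partial_x^2F_0|\lesssim|a-a'|\,y,\qquad|\nabla F_0|+|\partial_x\nabla F_0|\lesssim|a-a'|,\qquad|\nabla^2F_0|\lesssim\frac{|a-a'|}{1+y}.$$

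Put $x_j=p_j/p_V$, and use the convention $0/0=0$. For $l\ne l'$, separate each of the two increments in $\square F_0$ into its $x$ part and its $y$ part. The term with two $y$ increments is
$$\lesssim|a-a'|\min\Big(y_l,\ y_{l'},\ \frac{y_ly_{l'}}{1+y_U}\Big)\lesssim|a-a'|\,\frac{y_ly_{l'}}{y_V}.$$
The indicator contributes only when $y_U=0$ and $y_l,y_{l'}\ge1$, and then $y_ly_{l'}/y_V\ge1/2$. Therefore
$$\min(1,|\square G_{ll'}|)\lesssim|a-a'|\big(x_lx_{l'}y_V+x_ly_{l'}+x_{l'}y_l\big)+d\,\frac{y_ly_{l'}}{y_V}.\tag{13}$$
For $l=l'$, we have $\square G=G(U)-G(V)$, and
$$\min(1,|\square G_{ll}|)\lesssim|a-a'|\,x_ly_V+d\,y_l.\tag{14}$$

**Step 5: summation.** Couple the two sequences one individual at a time. We have $(r_k-r_k')_+\le r_k\min(1,|\log(r_k/r'_k)|)$, so (7) gives
$$\mathrm{TV}(Q_m,Q'_m)\le\sum_{t=1}^{m-1}\sum_{\text{active}}\mathrm E\big[\mathbf 1\{X_{t+1}=k\}\min(1,|\square G_{ll'}|)\big].$$
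The expectation is under $Q$, and $\mathbf y$ counts $X_1,\dots,X_t$.

Fix $t$. We have $\mathrm E[\mathbf 1\{X_{t+1}=k\}y_A]=tp_kK(k,A)$. By (11), the linear terms in (13) contribute $\lesssim tp_kx_lx_{l'}\omega$. By (8) and (5), their sum is
$$\lesssim t\sum_{k,l,l'}p_kp_lp_{l'}\Big[(e_k+e_l+e_{l'})w_{kl}w_{kl'}+D_{kl}w_{kl'}+(D_{kl'}+D_{ll'})w_{kl}\Big]\lesssim t\Lambda^2\varepsilon_1,$$
where the three indices are distinct. Likewise, (14) contributes $\lesssim tp_kx_l\omega$, which sums to $O(t\Lambda\varepsilon_1)$.

For the last term of (13), let $\mathbf Y$ count $X_1,\dots,X_{t+1}$. Given $\mathbf Y$, the last individual is $k$ with probability $Y_k/(t+1)$. When the term is nonzero, $y_V=Y_V-1\ge Y_V/2$. By (12), the total contribution is
$$\lesssim\frac1{t+1}\,\mathrm E\sum_{\text{active},\ l\ne l'}\frac{Y_kY_lY_{l'}}{Y_V}\,(\zeta_{kl}+\zeta_{kl'}+\zeta_{ll'}).$$
In each of the three terms, sum first over the index absent from $\zeta$, using (8) and the second bound of (5). Since $\mathrm E[Y_iY_j]=t(t+1)\Pi_{ij}$ for $i\neq j$, the result is
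$$\lesssim t\log m\sum_{i\ne j}\Pi_{ij}\zeta_{ij}\lesssim t\Lambda^2\varepsilon_1.$$
Summing over $t$ completes the proof. ∎

### Proof of Proposition 5

**Factorizations.** Take a binary tree carrying $\rho$, and order its leaves so that nodes are intervals. Let $x_w^*$ be the indicator vector of the $h$ dyadic intervals containing $w$. Let $\xi_C$ be the indicator vector of at most $2h$ dyadic intervals tiling the node $C$. Then $\langle\xi_C,x_w^*\rangle=\mathbf 1\{w\in C\}$.

At each internal node, call one child with the most leaves *heavy* and the other *light*. Let $\mathcal H(u)$ be the set of heavy siblings of the light nodes containing $u$. Its members are disjoint, there are at most $h$ of them, and $\rho_{uw}$ is constant in $w$ on each. For $u\ne v$, exactly one of $v\in\bigcup\mathcal H(u)$ and $u\in\bigcup\mathcal H(v)$ holds.

A tree matrix $M$ on this tree is thus the sum of its diagonal, the matrix with entries
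$$\Big\langle\sum_{C\in\mathcal H(u)}M_{\mathrm{parent}(C)}\,\xi_C,\ x_w^*\Big\rangle,$$
and the transpose of the latter. If its entries are bounded by one, then $\gamma_2(M)\lesssim h^2$.

Now let $\sigma_{uvw}=\mathrm{sgn}(\rho_{uw}-\rho_{uv})$, with rows $(u,v)$ and columns $w$. The matrix $\rho$ takes fewer than $2J$ values, so their ranks have $h$ binary digits. For ranks $\alpha$ and $\beta$, with the most significant digit first,
$$\mathrm{sgn}(\alpha-\beta)=\sum_{s=1}^h\mathrm E\big[\chi(\alpha_{<s})\chi(\beta_{<s})\big](\alpha_s-\beta_s),$$
where $\chi$ assigns independent random signs to prefixes. Hence $\sigma$ is an average of sums of $2h$ matrices $\varphi(\rho_{uw})\psi(\rho_{uv})$ with $|\varphi|,|\psi|\le1$. Each comes from the tree matrix $\varphi(\rho)$ by repeating and scaling rows. Thus $\gamma_2(\sigma)\lesssim h^3$.

**Noise.** Put $E=\widehat\Pi-\Pi$ and $\eta=\|E\|_{\infty\to1}$. For any vectors satisfying (ii), let $N^E_{uvw}=p_va_{uvw}E_{uw}$. For signs $f_{uv}$ and $g_w$,
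$$\sum_{u,v,w} f_{uv}N^E_{uvw}g_w=\sum_{u,w}E_{uw}\Big\langle\sum_vp_vf_{uv}z_{uv},\ g_wx_w\Big\rangle.$$
Since the inner products $\langle z_{uv},z_{uv'}\rangle$ are nonnegative, the first vector has squared norm at most $2h^3$. Grothendieck's inequality gives
$$\|N^E\|_{\infty\to1}\le\gamma_2^*(N^E)\lesssim h^2\eta.\tag{15}$$

**Feasibility.** Take $x_w=x_w^*$. Take $z_{uv}=\xi_C/p_C$ if $v\in C\in\mathcal H(u)$, and $z_{uv}=0$ otherwise. Then $a_{uvw}=1/p_C$ if $v$ and $w$ lie in the same $C\in\mathcal H(u)$, and it is zero otherwise. Constraints (i) and (ii) hold, and (iii) holds with $N=N^E$. The optimal value is therefore $O(h^2\eta)$.

**Bias.** At an optimum, let $N'=N-N^E$, so that $\gamma_2^*(N')\lesssim h^2\eta$. By (iii), the array $p_up_vp_wa_{uvw}\rho_{uw}-N'_{uvw}$ is symmetric in $(v,w)$. It is thus orthogonal to the antisymmetric array $\sigma$. Using the symmetry of $a$, we obtain
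$$\sum_{u,v,w}p_up_vp_wa_{uvw}|\rho_{uw}-\rho_{uv}|=2\langle N',\sigma\rangle\lesssim h^5\eta.\tag{16}$$
Finally,
$$\sum_wp_va_{uvw}\widehat\Pi_{uw}-t_{uv}\Pi_{uv}=\sum_wN^E_{uvw}+\sum_wp_up_vp_wa_{uvw}(\rho_{uw}-\rho_{uv}).$$
Add the same identity with $u$ and $v$ exchanged, and use $t_{uv}+t_{vu}=1$. The result follows from (15) and (16). ∎

### Proof of Proposition 6

For an instance $(V,\mathbf w)$ of size $r\ge3$, let $\Phi$ be the minimum of $\sum_{a\ne u}w_aw_u|R_{au}-M^*_{au}|$ over tree matrices $M^*$. An optimal binary tree has a node $S^*$ with $r/3<|S^*|\le2r/3$.

For $a,v\in S^*$ and $u\notin S^*$, we have $M^*_{au}=M^*_{vu}$. Draw $v\in S^*$ proportionally to its weight. By the triangle inequality, the cut $(S^*\setminus\{v\},V\setminus S^*)$ has expected capacity at most $\Phi$. The product of the sizes of its sides is at least $r^2/18$. The cut chosen by the procedure therefore has capacity
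$$\mathrm{cap}\lesssim\frac sr\,\Phi\log J,\qquad s=\min(|U|,|\bar U|).$$

The cost of the output is at most the sum of the costs in the two subproblems plus
$$2\sum_{a\in S,\,u\in\bar U}w_aw_u|R_{au}-R_{bu}|.$$
Comparing both entries with $R_{vu}$, the expectation of this extra term over $b$ is at most $4\,\mathrm{cap}$. Restricting $M^*$ to the two subproblems shows that their optimal costs sum to at most $\Phi$ in expectation over $b$.

Both subproblems have size at most $r-s$, and $s/r\le\log r-\log(r-s)$. By induction, the expected cost is $\lesssim\Phi\log J\log r$. The two sizes sum to $r+1$, so there are $O(J)$ calls. ∎

### Proof of Proposition 7

Let $\delta^\circ$ and $\lambda^\circ$ result from (2) with the labels $M_S$; they may be negative. Put $M_{jj}=\delta^\circ_{\{j\}}/p_j$ and $\Pi^\circ_{ij}=p_ip_jM_{ij}$. Then $\sum_{j\in C}p_jM_{ij}=\delta_C^\circ$ for every node $C$ and $i\in C$.

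The matrices $\Pi$, $\Pi^\circ$ and $\Pi^{\widehat Q}$ all have row sums $\mathbf p$. The distance between any two of them is thus at most twice its off-diagonal part. Put $E_i=\sum_j|\Pi_{ij}-\Pi^\circ_{ij}|$.

Let $S$ have children $B$ and $C$, and put $f=p_B\mathbf 1_C-p_C\mathbf 1_B$. Using (2),
$$f^\top\Pi^\circ f=p_B^2p_C\delta_C^\circ+p_C^2p_B\delta_B^\circ-2p_B^2p_C^2M_S=p_Bp_Cp_S\lambda^\circ_S.$$
Since $\Pi$ is positive semidefinite,
$$-p_Bp_Cp_S\lambda_S^\circ\le f^\top(\Pi-\Pi^\circ)f\le\sum_if_i^2E_i.$$
Lowering labels increases $\delta$, so $\widehat\delta_S\ge\delta_S^\circ$. Hence $0\le M_S-\widehat\rho_S\le(-\lambda_S^\circ)_+/p_S$, and
$$p_Bp_C(M_S-\widehat\rho_S)\le\sum_{i\in S}(f_i/p_S)^2E_i.$$
For $i\in C$, we have $(f_i/p_S)^2\le1-p_C/p_S$, and similarly for $i\in B$. Summing over $S$ with (3) gives
$$\|\Pi^{\widehat Q}-\Pi^\circ\|_1\le4\log(1/p_{\min})\,\|\Pi-\Pi^\circ\|_1.$$
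The triangle inequality concludes. ∎

### Proof of Theorem 4

Fix any model $Q$ and put $\eta=\|\widehat\Pi-\Pi^Q\|_{\infty\to1}$. We bound three errors.

- The law of a pair drawn from $P$ is within $2\,\mathrm{TV}(P,Q\wedge\mathcal L)$ of $\Pi^Q$ in $\|\cdot\|_1$.
- By Hoeffding's inequality and a union bound over $4^J$ choices of signs, the expected sampling error in $\|\cdot\|_{\infty\to1}$ is $O(\sqrt{J/n})$.
- Passing from $\widehat\Pi_0$ to $\widehat\Pi$ costs at most $2J/n$.

Thus $\mathrm E\eta\lesssim\mathrm{TV}(P,Q\wedge\mathcal L)+\sqrt{J/n}$.

The row sums $\mathbf p$ of $\widehat\Pi$ are within $\eta$ of the mean of $Q$ in $\|\cdot\|_1$, and $p_{\min}\ge1/(2n)$. Lemma 2 with $m=2$ gives a model with mean $\mathbf p$ whose pair law is within $O(\eta\log n)$ of $\Pi^Q$.

Apply Propositions 5, 6 and 7 to this model, conditionally on $\widehat\Pi$. Raising the small labels costs at most $1/n$. We obtain
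$$\mathrm E\|\Pi^{\widehat Q}-\Pi^Q\|_1\lesssim(\log n)^9\Big(\mathrm{TV}(P,Q\wedge\mathcal L)+\sqrt{J/n}\Big).$$
Since $\varepsilon\log^3(eJ/\varepsilon)\lesssim(\varepsilon+1/n)\log^3n$, Theorem 3 bounds $\mathrm E\,\mathrm{TV}(\widehat Q_m,Q_m)$ by a constant times $m^2\log^3n$ times the right-hand side. Average over $m\sim\mathcal L$, use the triangle inequality, and take the infimum over $Q$. ∎

### Proof of Corollary 8

By Theorem 4, with probability tending to one, every entry of $\widehat\rho$ is within $n^{-1/4}/2$ of the corresponding entry of $\rho$. For large $n$, distinct values of $\rho$ differ by more than $2n^{-1/4}$. Then $\rho$ is a tree matrix on the estimated tree. The deleted nodes are exactly those whose $\rho$-label equals that of their parent. Proposition 1(b) concludes. ∎

### Proof of Proposition 9

(a) For multinomial models, the data amount to $mn$ independent draws from $\mathbf p$. Selecting one individual from a site contracts total variation. The claim therefore follows from the minimax rate $\sqrt{J/(mn)}$ for estimating $\mathbf p$ (Han et al., 2015).

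(b) There are at most $(2J)^J$ binary trees. The derivatives of (4) with respect to $p_C/p_S$ and $\kappa_S$ are bounded by $1$ and $y_S$. By coupling, rounding these parameters to a grid of mesh $s$ changes $Q_m$ by at most $Jm^2s$.

Taking $s=1/(nJ\nu)$ gives a $1/n$-net $\mathcal N$ of the laws $Q\wedge\mathcal L$, with $\log|\mathcal N|\lesssim J\log(n\nu)$. The minimum distance estimator over $\mathcal N$ has risk at most three times the best error in $\mathcal N$, plus $O(\sqrt{\log|\mathcal N|/n})$ (Devroye and Lugosi, 2001, Chapter 6). ∎

### Proof of Theorem 10

We hide one unknown planted set among many known ones. A similar padding idea appears in Kothari et al. (2023).

**The distributions.** For even $k\to\infty$, put
$$N=k^4,\quad q=k^3/2,\quad b=k^{27},\quad\tau=k^{-12},\quad J=bN=k^{31},\quad n=k^{32}.$$
The total is Poisson with mean $b\tau=k^{15}$. The tree has three levels.

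- The root is a uniform multinomial split into $b$ *blocks* of $N$ species. The blocks are therefore independent, with Poisson$(\tau)$ totals.
- The children $C$ of a block are $q$ *groups* of size $k$ and $N/2$ singletons. The split is Dirichlet-multinomial with $\theta_C=|C|/N$.
- Each group sends all its individuals to one uniformly chosen member.

The last split is a limit of Dirichlet-multinomial splits, and totals below two have exponentially small probability. By continuity, an estimator contradicting the theorem would satisfy, uniformly over these laws $P$,
$$\mathrm E\varepsilon=O\big(k^{30/61-1/2}(\log k)^{O(1)}\big)\to0,\qquad\text{where }\varepsilon=\mathrm{TV}(P,\widehat P),\quad\widehat P=\widehat Q\wedge\mathcal L.$$

Suppose a block contains exactly two individuals. A given unordered pair of distinct species then has probability $0$ if it lies in a group, and $1/N^2$ otherwise. Call pairs of the second kind *allowed*. A repeated species belonging to the child $C$ has probability $(N+|C|)/(2N^2)$.

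**Simulating the data.** Let $G$ be the complement of the input graph, on $N/2+k$ vertices. In the planted case it has an independent set $A^*$ of size $k$. Embed its vertices at random in a random block. Divide the rest of that block at random into $q-1$ groups, so that $A^*$ plays the role of the last group. Choose the groups of the other blocks at random, and simulate those blocks directly.

For the special block, form a multiset of pairs with the following independent multiplicities:

- zero for non-edges of $G$ and for distinct pairs within known groups;
- Poisson$(\log2)$ conditioned to be positive for edges of $G$;
- Poisson$(\log2)$ for all other distinct pairs;
- Poisson$((N+k)\log2/2)$ for a repeated species in a known group, and Poisson$((N+1)\log2/2)$ for any other repeated species.

A Poisson$(\log2)$ variable vanishes with probability $1/2$. In the planted case, the multiset is therefore a sample of Poisson$(N^2\log2)$ size from the correct pair law, apart from the $k$ repeated species of $A^*$. Their means are of order $N$ and are wrong by $O(k)$. The resulting squared Hellinger distance is $O(k^3/N)\to0$.

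Draw the $n$ block totals. With high probability none exceeds two, since $n\tau^3\to0$, and $(1/2+o(1))N^2$ of them equal two. As $\log2>1/2$, these sites can be filled from the multiset in random order. Fill the sites with total one uniformly.

Up to $o(1)$ in total variation, the data are now i.i.d. from $P$, and $A^*$ is uniform among the $bq$ groups given the groups and the data. We work in this ideal experiment.

**Decoding.** For a distinct pair $e$ in a block, let $B_e$ be the event that the block contains exactly these two individuals. For allowed pairs,
$$P(B_e)=\pi:=\frac{\tau^2\exp(-\tau)}{2N^2},$$
which is of order $1/n$. Let $\mathcal G$ be the event that no $B_e$ occurs with $e$ inside a known group.

By polynomially many simulations from $\widehat P$, estimate $\widehat P(B_e\cap\mathcal G)$ to within $\pi/8$ for all pairs of vertices of $G$, with failure probability $o(1)$. Call $e$ *rare* if the estimate is at most $3\pi/8$. Condition on the groups and on $\widehat P$, with $\varepsilon\le1/4$.

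For a group $A$, let $E_A$ be the event that $B_e$ occurs for some $e\subseteq A$ and for no $e$ inside another group. These events are disjoint and $P$-null, so $\sum_A\widehat P(E_A)\le\varepsilon$. Moreover,
$$\sum_{e\subseteq A^*}\widehat P(B_e\cap\mathcal G)=\widehat P(E_{A^*}).$$
The expected number of non-rare pairs inside $A^*$ is thus at most $4\varepsilon/(bq\pi)\lesssim\varepsilon k^2$.

Next, let $\mathcal F$ be the set of allowed pairs, in all blocks, for which the measure $\min(P,\widehat P)$ gives $B_e$ mass at most $\pi/2$. Since $P(\mathcal G)=1$, it contains every rare allowed pair.

Under $P$, the count $Z=\sum_{e\in\mathcal F}\mathbf 1_{B_e}$ is a sum of independent Bernoulli variables, one per block. Its mean is $s=\pi|\mathcal F|$ and its variance is at most $s$. The function $g=(1-\widehat P/P)_+$ takes values in $[0,1]$ and has mean $\varepsilon$. By the Cauchy–Schwarz inequality,
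$$s/2\le\mathrm E_P[Zg]\le s\varepsilon+\sqrt{s\varepsilon}.$$
Hence $s\le16\varepsilon$. The expected number of pairs of $\mathcal F$ meeting $A^*$ is at most $2|\mathcal F|/(bq)\lesssim\varepsilon k^2$.

**The test.** By Markov's inequality, both numbers are $o(k^2)$ with high probability. Some vertex of $A^*$ then has a set of rare partners that differs from $A^*$ in $o(k)$ elements.

Accept if the rare partners of some vertex form a set of size between $k/2$ and $2k$ with edge density at most $1/4$ in $G$. In the planted case, the test accepts with probability tending to one. In $G(N/2+k,1/2)$, such a set exists with probability at most $N^{O(k)}\exp(-ck^2)\to0$, for an absolute constant $c>0$. This contradicts the hypothesis. ∎
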